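# Surrogate-Based Batch Rejection Sampling with Optimal Black-Box Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a black-box potential are needed to draw $n$ independent samples from a Gibbs distribution on a convex body in $\mathbb R^d$. Constrained Langevin dynamics either queries the black box for every sample or inherits the bias of a learned surrogate. Correcting the surrogate point by point removes the bias at a cost of $n^{d/(d+2)}$ queries. We introduce Batch Rejection, which accepts or rejects a whole batch of surrogate samples using a few queries, and whose output is exact. For a smooth potential it makes $O(n^{d/(d+4)})$ queries when $d\le3$, $O(n^{1/2}\log n)$ when $d=4$, and $O(n^{1-2/d})$ when $d\ge5$. For a convex potential with no smoothness, on an unknown body, it makes $\tilde O(n^{\max\{1/5,\,(d-1)/(d+1)\}})$ queries. All these exponents are optimal, even among algorithms that see gradients and may err by $1/2$ in total variation.

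## 1 Introduction

Design under physical constraints calls for many candidate configurations, and checking one candidate can require solving a PDE. The paper *Surrogate-Based Constrained Langevin Sampling with Applications to Optimal Material Configuration Design*, cited below as SCLS, models the candidates as draws from a Gibbs distribution $\pi$ on a convex body. Its main result (Theorem 2 there) states that Langevin dynamics with a surrogate gradient reaches total variation error $\varepsilon$ in $\tilde O(d^{12}\varepsilon^{-12})$ projected steps or $\tilde O(d^5\varepsilon^{-6})$ proximal steps.

The surrogate in that theorem is of one of two kinds. A zero-order estimate calls the black box at every step of every run. A learned model makes no further calls, but it is biased, and its training distribution must dominate all the iterates.

Later samplers are much faster for a single draw (Gopi et al., 2022; Kook & Vempala, 2024, 2026), but $n$ draws still cost at least $n$ queries. The best sublinear count we know of is $n^{d/(d+2)}$, obtained by using a surrogate as a squeeze in rejection sampling (Devroye, 1986; Gilks & Wild, 1992). We determine how many queries a surrogate can save.

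The paper makes four contributions.

1. We introduce Batch Rejection, which turns surrogate samples into exact samples. It needs no assumption on a training distribution.
2. Under the assumptions of SCLS, we lower the exponent of $n$ in every dimension. Convexity is not needed for this. With convexity, accuracy $\varepsilon$ is attained with a prefactor polynomial in $d$ and $\log(1/\varepsilon)$.
3. We also lower the exponent for non-smooth convex potentials on an unknown body.
4. We prove that the new exponents are optimal, and that independent runs of a trained sampler cannot attain them.

| Exponent of $n$ in the query count | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| Markov chains that query the potential | 1 | 1 | 1 | 1 | 1 |
| Pointwise squeeze | 1/3 | 1/2 | 3/5 | 2/3 | $d/(d+2)$ |
| **Convex potentials (Theorem 2, optimal)** | 1/5 | 1/3 | 1/2 | 3/5 | $(d-1)/(d+1)$ |
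| **Smooth potentials (Theorem 1, optimal)** | 1/5 | 1/3 | 3/7 | 1/2 | $(d-2)/d$ |

The improvement concerns the dependence on $n$. We do not improve the best bounds for one sample, and in high dimension our bounds save queries only once $n$ is at least exponential in $d$.

## 2 From a Gibbs Distribution to a Poisson Process

The target is
$$\pi(dx)\propto e^{-U(x)}\mathbb 1_{x\in\Omega}\,dx .$$
A *query* returns the exact value $U(x)$, taken to be $+\infty$ outside $\Omega$. The cost of an algorithm is its expected number of queries, training included. Computation that does not involve $U$ is free.

Write $\mathrm{PP}(\mu)$ for the Poisson process with finite intensity measure $\mu$. We regard a realization $\Xi$ as a counting measure with $|\Xi|$ points. Superposing independent Poisson processes adds their intensities, so the sampling problem can be split into pieces without knowing their masses.

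**Lemma 1** (Reduction to a Poisson Process)**.** *Suppose that $\mathrm{PP}(\lambda e^{-U}\mathbb 1_\Omega\,dx)$ can be generated at cost $N$, for some $\lambda$ that gives total mass at least $2n$. Then a sample from $\pi^{\otimes n}$ can be generated at cost $4N$.*

## 3 Pointwise Sampling: Markov Chains and Squeezes

**Preliminaries.** The letters $c,C$ denote positive constants, with subscripts showing what they depend on. The volume of $A$ is $|A|$. The first two assumptions below are those of SCLS. All parameters are known to the algorithm.

1. **Assumption A:** $\Omega$ is a convex body of diameter at most $R$ that contains the ball $B(0,r)$.
2. **Assumption B:** On $\Omega$, $U$ is convex, $\nabla U$ is $\beta$-Lipschitz, and $\|\nabla U\|\le L$.
3. **Assumption B$_s$** (integer $s\ge2$)**:** The derivatives of $U$ of order $s-1$ are Lipschitz on $\Omega$ with a given constant.
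4. **Assumption B$'$:** On $\Omega$, $U$ is continuous and convex, and $\max U-\min U\le\Delta$, where $\Delta\ge1$.

Assumption B implies B$_2$. It also implies B$'$ with $\Delta=1+LR$.

**Markov Chains.** Let $\phi$ be a known $\alpha_0$-strongly convex function. Gopi et al. (2022) sample from $e^{-U-\phi}\mathbb 1_\Omega$ to total variation error $\varepsilon$ at cost $\tilde O(1+L^2/\alpha_0)$, with polylogarithmic dependence on $d/\varepsilon$. Take $\phi=\|x\|^2/(2R^2)$ and remove it by rejection, which accepts with probability at least $e^{-1/2}$. Under Assumptions A and B, $n$ samples with joint error $\varepsilon$ then cost
$$\tilde O\big((1+L^2R^2)\,n\big).\tag{1}$$

**Thinning.** If $f\le g$ and $g$ is known, draw $\mathrm{PP}(g\,dx)$ and keep each point with probability $f/g$. This generates $\mathrm{PP}(f\,dx)$ at cost $\int g$.

**Squeezes.** In fixed dimension, $N$ queries give a piecewise affine surrogate for a smooth $U$ with error $\delta\asymp N^{-2/d}$. The surrogate settles all but an $O(\delta)$ fraction of the thinning decisions. The total cost is of order $N+nN^{-2/d}$, whose minimum is of order $n^{d/(d+2)}$.

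## 4 Batch Rejection in the Black-Box Setting

A squeeze spends about one query per $1/\delta$ samples. However, the log-likelihood ratio of $m$ surrogate samples fluctuates only by about $\delta\sqrt m$. To use this cancellation, we expand the ratio over dyadic scales, bound each term without querying, and evaluate a few terms chosen at random.

**Multiscale Surrogates.** Let $Q$ be a cube and $A\subset Q$ a known Borel set. The dyadic subcubes of generation $j$ partition $Q$ into $2^{jd}$ parts. We write $S^+$ for the parent of $S$, and we consider only subcubes that meet $A$.

A *$(\delta,s,D)$-surrogate* consists of a known $D$-dimensional space $\mathcal V$ of polynomials and a model $p_S\in\mathcal V$ for each subcube $S$. Each model must be computable with $D$ queries and satisfy
$$|U-p_S|\le\delta\,2^{-sj}\quad\text{on }S\cap A,\qquad S\text{ of generation }j\ge0.\tag{2}$$
Only $p_Q$ is computed in advance. Put $\rho=U-p_Q$.

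Let $\mu$ be a known finite measure on $A$. For a configuration $\Xi$ in $A$, put $\zeta=\Xi-\mu$. For $S$ of generation $j\ge1$, define
$$\|\zeta\|_S=\sup\Big\{\Big|\int_S p\,d\zeta\Big| : p\in\mathcal V,\ |p|\le1\text{ on }S\cap A\Big\},$$
$$t_S=\int_S(p_S-p_{S^+})\,d\zeta,\qquad b_S=2\delta\,2^{-s(j-1)}\|\zeta\|_S,\qquad B(\Xi)=\sum_S b_S .$$
By Eq. 2, $|t_S|\le b_S$. The numbers $b_S$ require no queries.

**Batch Rejection (BR).**

1. Draw $\Xi$ from the law whose density with respect to $\mathrm{PP}(\mu)$ is proportional to $e^{B(\Xi)}$.
2. For each $S$, run an independent $\mathrm{Poisson}(2b_S)$ number of tests. A test computes $t_S$ and fails with probability $(b_S+t_S)/(2b_S)$.
3. At each point $x$ of an independent $\mathrm{PP}(\delta^2\mu)$, run a test that queries $U(x)$ and fails with probability $(e^{-\rho(x)}-1+\rho(x))/\delta^2$.
4. If no test fails, return $\Xi$. Otherwise start again.

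The permitted batch size is governed by
$$\psi_s(m)=\sum_{j\ge1}2^{-s(j-1)}\min\big\{m,\ (m2^{jd})^{1/2}\big\}.$$

**Lemma 2** (Exactness and Cost of BR)**.** *Let $s\ge1$ be an integer and $m\ge1$. If $\mu(A)\le m$ and $16\,\delta\sqrt D\,\psi_s(m)\le1$, then BR returns a realization of $\mathrm{PP}(e^{-\rho}\mu)$ at cost at most $10D$.*

We now state the main theorems. Their exponents are
$$\gamma(s)=\max\Big\{\frac d{d+2s},\ 1-\frac sd\Big\},\qquad \alpha=\max\Big\{\frac15,\ \frac{d-1}{d+1}\Big\}.$$

**Theorem 1** (Exact Sampling for Smooth Potentials)**.** *Let $\Omega$ be known and satisfy Assumption A. The following hold for algorithms that query only inside $\Omega$, whether or not $U$ is convex.*

1. ***Lipschitz gradient.*** *Suppose that $\nabla U$ is $\beta$-Lipschitz. Put $a=Cd^2(1+\beta R^2)$, multiplied by $\log(en)$ if $d=4$. An exact sample from $\pi^{\otimes n}$ can be generated at cost*
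$$Cd\,\big(a^{d/2}+a\,n^{\gamma(2)}\big).$$
2. ***Higher smoothness.*** *Under Assumption B$_s$, the cost is $O(n^{\gamma(s)})$, multiplied by $\log(en)$ if $d=2s$. The implied constant depends on $d$, $s$, $R$ and the smoothness constant.*

For convex $U$, Eq. 1 can replace the term $a^{d/2}$. This keeps the polynomial dependence on the dimension that the theorem of SCLS provides.

**Corollary 1** (Polynomial Dependence on the Dimension)**.** *Let $\Omega$ be known. Under Assumptions A and B, for all $n$ and $d$, one can sample from $\pi^{\otimes n}$ to total variation error $\varepsilon$ at cost*
$$\tilde O\big(d^3(1+\beta R^2)(1+L^2R^2)\,n^{\gamma(2)}\big),$$
*where $\tilde O$ hides factors polylogarithmic in the parameters and in $1/\varepsilon$.*

The next theorem drops smoothness. The body $\Omega$ is seen only through the queries.

**Theorem 2** (Exact Sampling for Convex Potentials)**.** *Under Assumptions A and B$'$, with $\Omega$ unknown, an exact sample from $\pi^{\otimes n}$ can be generated at cost*
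$$C_d\,n^{\alpha}\,\log^{C_d}(en\Delta R/r).$$

**Remark 1.** *The $n$ outputs are exactly independent, although they share their queries. A query made to accept a batch is generally not at any point of that batch.*

## 5 Lower Bounds for Black-Box Sampling

In this section a query may also return every derivative of $U$ that exists at the queried point. The constant $c$ may depend on everything except $n$, and $n$ is sufficiently large.

**Theorem 3** (Optimality of the Exponents)**.** *Suppose that, for every $U$ in a class, an algorithm has cost at most $N$ and outputs $n$ points whose joint law is within total variation $1/2$ of $\pi^{\otimes n}$.*

1. ***Smooth class.*** *Fix any $\Omega$ and any positive constants in Assumptions B and B$_s$. For the potentials satisfying both assumptions, $N\ge c\,n^{\gamma(s)}$.*
2. ***Convex class.*** *For the potentials satisfying Assumption B$'$ with $\Delta=1$ on the unit ball, $N\ge c\,n^{\alpha}$.*

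A *train-then-run* sampler has a training stage followed by $n$ independent runs of one routine. The runs may make queries. Let $\hat\pi$ be the law of one run, given $U$ and the training record. Both methods of SCLS have this form, as does a squeeze with a fixed surrogate.

**Proposition 1** (Independent Runs Are Suboptimal)**.** *If a train-then-run sampler satisfies $\mathbb E\,TV(\hat\pi^{\otimes n},\pi^{\otimes n})\le1/2$ for every $U$ obeying Assumption B, then its worst-case cost is at least $c\,n^{\min\{d/4,\ d/(d+2)\}}$.*

This exponent is strictly larger than $\gamma(2)$ for every $d$.

## 6 Related Work

**Constrained Samplers.** SCLS builds on the projected and proximal Langevin analyses of Bubeck et al. (2015) and Brosse et al. (2017). For general log-concave targets in near-isotropic position, a sample now costs $\tilde O(d^2)$ evaluations from a warm start and $\tilde O(d^{5/2})$ from a cold start (Kook & Vempala, 2024, 2026). Vempala (2026) proves a nearly quadratic lower bound for one sample from a general body. Liu & Chewi (2026) treat smooth potentials with a known constraint. The limits of sampling from an inexact gradient alone are studied by Cao et al. (2026) and Gu et al. (2026).

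**Adaptive Rejection.** The closest methods to ours are the table and squeeze methods in Devroye (1986) and the adaptive rejection sampler of Gilks & Wild (1992), who observed cube-root growth of the query count in one dimension. Achddou et al. (2019) give near-minimax bounds on the number of rejections when every proposal is evaluated. Holzmüller & Bach (2023) and Ou & Wang (2026) study single samples in fixed dimension.

**Borrowed Techniques.** Accepting with probability $e^{-y}$ through a Poisson number of tests is a standard device in exact simulation (Beskos et al., 2006). Gopi et al. (2022) and Chen et al. (2026) use related randomized rejection steps for single points. The dyadic sum $\psi_s$ follows Dudley's (1969) estimate for empirical measures. Our contribution is to apply these tools to the likelihood ratio of a whole batch.

The geometry in Theorem 2 comes from Bronshtein & Ivanov (1975) and from the Macbeath-region method of Bárány & Larman (1988). Our lower bounds use the bump and cap families of nonparametric estimation, in the manner of Assouad (1983). Up to logarithms, $n^\alpha$ is $n$ times the minimax squared Hellinger risk for log-concave densities (Kim & Samworth, 2016; Kur et al., 2019).

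## 7 Conclusion

Testing surrogate samples in batches gives exact samples with the optimal power of $n$ in the query count, for both smooth and convex potentials. Logarithmic gaps remain when $d=2s$ and in Theorem 2. We have bounded queries only, and we make no claim about arithmetic cost.

## References

Anonymous. Surrogate-based constrained Langevin sampling with applications to optimal material configuration design. Manuscript (SCLS).

J. Achddou, J. Lam-Weil, A. Carpentier, and G. Blanchard. A minimax near-optimal algorithm for adaptive rejection sampling. *ALT*, 2019.

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.

I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

A. Beskos, O. Papaspiliopoulos, and G. O. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 12, 2006.

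E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16, 1975.

N. Brosse, A. Durmus, É. Moulines, and M. Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. *COLT*, 2017.

S. Bubeck, R. Eldan, and J. Lehec. Finite-time analysis of projected Langevin Monte Carlo. *NeurIPS*, 2015.

D. Y. Cao, A. Y. Chen, K. Sridharan, and Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40, 1969.

W. R. Gilks and P. Wild. Adaptive rejection sampling for Gibbs sampling. *Applied Statistics*, 41, 1992.

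S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

A. Gu, K. Tian, H. Yang, and Y. Zhu. The tractability landscape of sampling with inexact scores. arXiv:2607.19004, 2026.

D. Holzmüller and F. Bach. Convergence rates for non-log-concave sampling and log-partition estimation. Preprint, 2023.

A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 44, 2016.

Y. Kook and S. S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. arXiv:2411.13462, 2024.

Y. Kook and S. S. Vempala. Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start. arXiv:2609.15884, 2026.

G. Kur, Y. Dagan, and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. Preprint, 2019.

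L. Liu and S. Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461, 2026.

W. Ou and X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.

S. S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.

## A Background on Poisson Processes

For bounded $\rho$, the density of $\mathrm{PP}(e^{-\rho}\mu)$ with respect to $\mathrm{PP}(\mu)$ is
$$\mathcal L(\Xi)=\exp\Big(-\int\rho\,d\zeta-\int(e^{-\rho}-1+\rho)\,d\mu\Big),\qquad \zeta=\Xi-\mu.\tag{3}$$

We also use a standard concentration bound. Suppose that $\mu$ has mass at most $m$, and that adding one point changes $F(\Xi)$ by at most $c\le1$. Then
$$\log\mathbb E e^{F}\le\mathbb EF+mc^2.\tag{4}$$
To prove it, write $\Xi$ as a sum of $k$ independent copies $\Xi_l$ of $\mathrm{PP}(\mu/k)$ and expose them in turn. Given the past, each Doob martingale difference has the form $g(\Xi_l)-\mathbb Eg$ with $|g(\Xi_l)|\le c|\Xi_l|$. Hence
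$$\log\mathbb Ee^{g-\mathbb Eg}\le\mathbb E(e^g-1-g)\le\mathbb E\big(e^{c|\Xi_l|}-1-c|\Xi_l|\big)\le mc^2/k+O(k^{-2}).$$
Sum over $l$ and let $k\to\infty$.

## B Background on Convex Bodies

These two facts are used only for Theorem 2.

**Fact 1** (Grötschel et al., 1988, Sections 4.3–4.6)**.** *Let $K\subset\mathbb R^d$ be a convex body with a membership oracle and known balls $B(z,r_1)\subset K\subset B(z,r_2)$. Deterministic algorithms do the following with $\mathrm{poly}(d,\log(r_2/r_1),\log(1/\eta))$ queries.*

*(a) Find a point of $K$ that minimizes a given linear or convex quadratic function over $K$, up to $\eta$ times its range on $B(z,r_2)$.*

*(b) Find affine coordinates in which $B(0,1)\subset K\subset B(0,C_d)$.*

In (a), the nearly feasible point of the usual formulation is made feasible by a slight contraction towards $z$.

**Fact 2** (Bárány & Larman, 1988)**.** *Let $P\subset\mathbb R^d$ be a convex body of volume one. For $x\in P$, put $M(x)=(P-x)\cap(x-P)$ and $u(x)=|M(x)|$. Then $|\{x\in P:u(x)\le v\}|\le C_d\,v^{2/(d+1)}$ for all $v>0$.*

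## C Proofs

*Proof of Lemma 1.* By the Chernoff bound, the process has fewer than $n$ points with probability at most $(2/e)^n<3/4$. Repeat until it has at least $n$ points, order them uniformly at random, and keep the first $n$. Given their number, the points are independent with law $\pi$. Wald's identity gives the cost. □

*Proof of Lemma 2.* Since $\psi_s(m)\ge\sqrt m$, we have $\delta\le\delta\sqrt m\le1/16$. As $|\rho|\le\delta$, the failure probability in step 3 lies in $[0,1]$.

We have $\|\zeta\|_S\le\Xi(S)+\mu(S)$, so $B\le4\delta(|\Xi|+m)$. Thus step 2 runs finitely many tests. Step 1 needs no queries: draw from $\mathrm{PP}(e^{4\delta}\mu)$ and accept with probability $e^{B-4\delta(|\Xi|+m)}$.

**Exactness.** By Eq. 2, the series $\sum_S\mathbb 1_S(p_S-p_{S^+})$, summed by generations, converges to $\rho$ uniformly on $A$. Hence $\sum_St_S=\int\rho\,d\zeta$. Given $\Xi$, the number of failed tests is Poisson with mean
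$$\sum_S(b_S+t_S)+\int(e^{-\rho}-1+\rho)\,d\mu=B-\log\mathcal L,$$
where $\mathcal L$ is given by Eq. 3. So $\Xi$ is accepted with probability $e^{-B}\mathcal L$.

Let $\mathbb E$ denote expectation under $\mathrm{PP}(\mu)$. The proposal density is $e^B/\mathbb Ee^B$. It follows that a trial succeeds with probability $1/\mathbb Ee^B$, and that the returned configuration has density $\mathcal L$.

**Cost.** Let $f_1,\dots,f_{D'}$, with $D'\le D$, be an orthonormal basis of $\mathcal V$ in $L^2(\mu|_S)$. A polynomial bounded by one on $S\cap A$ has norm at most $\mu(S)^{1/2}$ in this space. Therefore, almost surely,
$$\|\zeta\|_S^2\le\mu(S)\sum_i\Big(\int_Sf_i\,d\zeta\Big)^2 .$$
Each squared integral has mean one. Together with the trivial bound, this gives
$$\mathbb E\|\zeta\|_S\le\min\{2\mu(S),\ (D\mu(S))^{1/2}\}.$$
By Cauchy–Schwarz, the sum over generation $j$ is at most $2\sqrt D\min\{m,(m2^{jd})^{1/2}\}$. Hence
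$$\mathbb EB\le4\delta\sqrt D\,\psi_s(m)\le1/4 .$$

Adding a point changes one $\|\zeta\|_S$ per generation, by at most one. So it changes $B$ by at most $4\delta$, and Eq. 4 gives
$$\log\mathbb Ee^{2B}\le1/2+64m\delta^2\le3/4 .$$

Given $\Xi$, a trial makes on average at most $4DB+\delta^2m\le4D(B+1)$ queries. By Wald's identity, all the trials together cost at most
$$4D\,\mathbb E[(B+1)e^B]\le4D\,\mathbb Ee^{2B}\le9D .$$
Computing $p_Q$ adds $D$ queries. □

We will use the following bound, for $m\ge1$ and $\theta=\max\{1/2,\,1-s/d\}$:
$$\psi_s(m)\le C_s\,m^\theta\quad(d\ne2s),\qquad\psi_s(m)\le C_s\,m^{\theta}\log(em)\quad(d=2s).\tag{5}$$
Indeed, the terms with $2^{jd}>m$ sum to at most $C_sm^{1-s/d}$. The remaining terms form a geometric progression with ratio $2^{d/2-s}$. Unless $d=2s$, this ratio is at most $2^{-1/2}$ or at least $2^{1/2}$, so $C_s$ does not depend on $d$.

*Proof of Theorem 1.* **Models.** Let $S$ be a cube of side $h$ that meets the interior of $\Omega$. Choose $z\in S\cap\operatorname{int}\Omega$. Choose $\tau\le h$ so small that the points $z+\tau\nu$, for $\nu\in\mathbb Z_{\ge0}^d$ with $\|\nu\|_1<s$, lie in $\Omega$. Let $p_S$ be the polynomial of degree less than $s$ that interpolates $U$ at these $D=\binom{d+s-1}{d}$ points.

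The difference between $p_S$ and the Taylor polynomial at $z$ is $O(\tau^s)$ at the interpolation points. So its coefficients of degree $i$ are $O(\tau^{s-i})$. Since $\Omega$ is convex, Taylor's theorem gives
$$|U-p_S|\le a_0(h/R)^s\quad\text{on }S\cap\Omega,$$
with a known constant $a_0$.

For $s=2$ we have $D=d+1$. The Taylor remainder is at most $\beta dh^2/2$, and each difference quotient has error at most $\beta\tau/2$. So we may take $a_0=d\beta R^2$.

**Parameters.** Let $\ell=\log(en)$ if $d=2s$, and $\ell=1$ otherwise. Take any
$$a\ge\max\{d^s,\ 16C_s\sqrt D\,a_0\ell\}.$$
For $s=2$, the value of $a$ in the theorem qualifies. Define
$$\bar n=\max\{n,a^{d/s}\},\qquad\kappa=(a\bar n^\theta)^{1/(s+d\theta)},\qquad m=\bar n/\kappa^d,\qquad k=\lceil\kappa\rceil .$$
Then $\kappa^s=am^\theta$ and $1\le m\le n$, with $m=1$ when $\bar n=a^{d/s}$. Also $\kappa\ge d$, so $k^d\le e\kappa^d$.

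Enclose $\Omega$ in a cube of side $R$ and divide that cube into $k^d$ equal cubes $Q$. On each nonempty set $A=Q\cap\operatorname{int}\Omega$, the models form a $(\delta,s,D)$-surrogate with $\delta=a_0/k^s$. By Eq. 5,
$$16\delta\sqrt D\,\psi_s(m)\le am^\theta/\kappa^s=1 .$$

**Sampling.** Compute every $p_Q$, and let $\hat U$ equal $p_Q$ on $Q$. Choose $\lambda$ so that $\mu=\lambda e^{-\hat U}\mathbb 1_\Omega\,dx$ has mass $3n$. Since $\delta\le1/16$, the measure $\lambda e^{-U}\mathbb 1_\Omega\,dx$ has mass at least $2n$.

Write $\mu|_Q$ as a sum of $\lceil\mu(Q)/m\rceil$ equal measures. Apply Lemma 2 to each of them and superpose the results. This generates $\mathrm{PP}(\lambda e^{-U}\mathbb 1_\Omega\,dx)$ with at most $k^d+3n/m\le6\kappa^d$ calls to BR. By Lemma 1, the total cost is at most $CD\kappa^d$.

If $\bar n=a^{d/s}$, then $\kappa^d=a^{d/s}$. Otherwise $\kappa^d\le a\,n^{\gamma(s)}$, because $s+d\theta\ge d$ and $d\theta/(s+d\theta)=\gamma(s)$. This proves both parts. □

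*Proof of Corollary 1.* Recall that $\gamma(2)\ge1-2/d$. If $n\ge a^{d/2}$, then $a^{d/2}\le a\,n^{\gamma(2)}$, and Theorem 1 gives the claim. Otherwise $n\le n^{2/d}n^{\gamma(2)}\le a\,n^{\gamma(2)}$, and Eq. 1 gives it. □

Theorem 2 needs two more lemmas. The first handles a bounded convex potential away from the boundary. Dilations of a cube or parallelepiped are taken about its center.

**Lemma 3** (Convex Potentials on a Cube)**.** *Let $Q_0$ be a unit cube, and let $U$ be convex with $0\le U\le T$ on $(2d+2)Q_0$, where $T\ge1$. For any known $A\subset Q_0$ and $w>0$, the process $\mathrm{PP}(we^{-U}\mathbb 1_A\,dx)$ can be generated at cost $C_d\,T\,w^\alpha\log(e+w)$.*

*Proof.* If $w\le1$, thinning costs at most $w\le w^\alpha$. So let $w>1$. For a dyadic cube $Q\subset Q_0$ with center $z$ and side $h$, put
$$\omega(Q)=\sum_{i=1}^d\big[U(z+dh\,e_i)+U(z-dh\,e_i)-2U(z)\big].$$

**Models.** Let $g$ be $U$ minus a supporting affine function at $z$. Then $g\ge0$, and $g\le\omega(Q)$ at the points $z\pm dh\,e_i$. The convex hull of these points contains $2Q$, so $0\le g\le\omega(Q)$ on $2Q$. By convexity, $g$ is $2\omega(Q)/h$-Lipschitz on $Q$ in the sup norm.

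For a subcube $S$ of $Q$ of generation $j$, let $p_S$ be the affine interpolant of $U$ at the center $z_S$ and at the points $z_S+2^{-j-1}h\,e_i$. Interpolation reproduces affine functions, so the error is the same for $U$ as for $g$. This gives
$$|U-p_S|\le(d+1)\,\omega(Q)\,2^{-j}\quad\text{on }S .$$
Thus $Q$ carries a $(\delta_Q,1,d+1)$-surrogate with the computable value $\delta_Q=(d+1)\omega(Q)$.

**Algorithm.** Starting from $Q_0$, process each cube $Q$ as follows.

- If $wh^d\le1$, use thinning, at cost at most one.
- Otherwise compute $\delta_Q$ and put $m=ewh^d$. If $16\delta_Q\sqrt{d+1}\,\psi_1(m)\le1$, run BR with $\mu=we^{-p_Q}\mathbb 1_{A\cap Q}\,dx$. Here $p_Q\ge-1$ on $Q$, so $\mu$ has mass at most $m$.
- In the remaining case, split $Q$ into its $2^d$ children.

The superposed output is exact. Its cost is at most $C_d$ times one plus the number of split cubes.

**Counting.** On $(2d+1)Q_0$, the function $U$ is $2T$-Lipschitz in the sup norm. Consider a row of cubes of side $h$ in direction $e_i$. The sum of the $i$-th terms of $\omega$ along this row telescopes to at most $2d$ first differences, each of size at most $2Tdh$. Summing over all rows and directions gives
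$$\sum_{Q\text{ of side }h}\omega(Q)\le4d^3\,T\,h^{2-d}.$$

A split cube has $\omega(Q)>c_d/\psi_1(ewh^d)$. Let $\theta=\max\{1/2,1-1/d\}$. By Eq. 5, the number of split cubes of side $h$ is at most
$$\min\big\{h^{-d},\ C_dT\log(ew)\,w^\theta h^{2-d+d\theta}\big\}.$$
Note that $2-d+d\theta\ge1$. Use the first bound for $h\ge h_0=w^{-\theta/(2+d\theta)}$ and the second for $h<h_0$. Both sums are geometric, and their total is at most $C_dT\log(ew)\,h_0^{-d}$. Finally, $h_0^{-d}=w^\alpha$. □

**Lemma 4** (Covering by Parallelepipeds)**.** *For every convex body $P\subset\mathbb R^d$ and every $n\ge1$, there are finitely many parallelepipeds $\Pi_i$ with $(2d+2)\Pi_i\subset P$ such that*
$$\Big|P\setminus\bigcup_i\Pi_i\Big|\le C_d\,n^{-2/(d+1)}|P|,\qquad\sum_i\big(|\Pi_i|/|P|\big)^\alpha\le C_d\log(en).$$

*Proof.* Normalize $|P|=1$ and use the notation of Fact 2. If $y\in x+\tau M(x)$ with $0<\tau<1$, then
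$$(1-\tau)M(x)\subset M(y)\subset(1+\tau)M(x).\tag{6}$$
The first inclusion follows from the convexity of $M(x)$. For the second, take $z\in M(y)$. Then $x\pm z/(1+\tau)$ is a convex combination of $y\pm z$ and $x-(y-x)/\tau$, and both of these lie in $P$.

Let $\tau=1/(3d(2d+2))$. Choose a maximal family of points $x_i\in\{u\ge1/n\}$ for which the sets $x_i+\tau M(x_i)$ are disjoint. It is finite, because each of these sets has volume at least $\tau^d/n$. By maximality and Eq. 6, the sets $x_i+3\tau M(x_i)$ cover $\{u\ge1/n\}$.

John's theorem gives centered parallelepipeds $G_i$ with $M(x_i)\subset G_i\subset d\,M(x_i)$. Put $\Pi_i=x_i+3\tau G_i$. Then $(2d+2)\Pi_i\subset x_i+M(x_i)\subset P$, and in particular $|\Pi_i|\le u(x_i)$. Fact 2 bounds the uncovered volume.

Now consider the indices with $v\le u(x_i)<2v$. Their disjoint sets $x_i+\tau M(x_i)$ have volume at least $\tau^dv$, and by Eq. 6 they lie in $\{u\le2^{d+1}v\}$. By Fact 2, there are at most $C_dv^{-(d-1)/(d+1)}$ of them. Since $\alpha\ge(d-1)/(d+1)$, each of the $O(\log(en))$ dyadic ranges of $v$ contributes at most $C_d$ to the sum. □

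*Proof of Theorem 2.* Put
$$T=3+\log n+d\log(\Delta R/r),\qquad t=n^{-2/(d+1)}.$$

**A level set.** The body $\{(x,y):U(x)\le y\le U(0)+3\Delta\}$ contains $B(0,r)\times[U(0)+\Delta,U(0)+3\Delta]$ and lies in $B(0,R)\times[U(0)-\Delta,U(0)+3\Delta]$. After rescaling $y$, Fact 1(a) finds $x_0$ with $U(x_0)\le\min U+1$, using $C_dT^{C_d}$ queries. Add a constant to $U$ so that $U(x_0)=1$. Then $U\ge0$.

Let $K=\{U\le T\}$. By convexity, $U\le2$ on both $x_0+(\Omega-x_0)/\Delta$ and $x_0+(K-x_0)/T$. Therefore $K$ contains a known ball of radius $r/\Delta$, and
$$\int e^{-U}\ge e^{-2}T^{-d}|K|.\tag{7}$$

**An inner polytope.** This step is the construction of Bronshtein & Ivanov (1975). By Fact 1(b), pass to coordinates in which $B(0,1)\subset K\subset B(0,C_d)$. Take a $\sqrt t$-net of the sphere of radius $2C_d$, with $O_d(t^{-(d-1)/2})$ points. For each net point $y$, let $x_y$ be its nearest point in $K$. Minimizing $\|x-y\|^2$ by Fact 1(a), find a point of $K$ within $t/4$ of $x_y$. Let $P$ be the convex hull of the points found. This costs $O_d(n^{(d-1)/(d+1)}T^{C_d})$ queries.

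Let $v$ be a unit vector, and let $x$ maximize $\langle v,\cdot\rangle$ on $K$. For some $q\ge1$, the point $x+qv$ lies on the sphere. Let $y$ be a net point within $\sqrt t$ of it. Since $\langle y-x_y,x-x_y\rangle\le0$,
$$q\langle v,x-x_y\rangle\le\sqrt t\,\|x-x_y\|-\|x-x_y\|^2\le t/4 .$$
So the support functions of $P$ and $K$ differ by at most $t/2$. As $K\supset B(0,1)$, we obtain $P\subset K\subset P^+:=(1+t)P$. Now return to the original coordinates.

**Sampling.** Let $\lambda=2e^2nT^d/|P|$. By Eq. 7, the measure $\lambda e^{-U}dx$ has mass at least $2n$. Apply Lemma 4 to the known polytope $P$, and generate the Poisson process separately on three regions.

- On $B(0,R)\setminus P^+$ we have $U>T$, so we thin from the constant $\lambda e^{-T}$. Since $|P|\ge(r/(2\Delta R))^d|B(0,R)|$, this costs at most $2^dT^d$.
- On $P^+\setminus\bigcup_i\Pi_i$ we thin from the constant $\lambda$. This region has volume at most $C_d\,t|P|$, so the cost is at most $C_dT^dn^{(d-1)/(d+1)}$.
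- On each $\Pi_i\setminus\bigcup_{l<i}\Pi_l$ we map $\Pi_i$ affinely to a unit cube and apply Lemma 3 with $w=\lambda|\Pi_i|$. This is allowed because $(2d+2)\Pi_i\subset K$. By Lemma 4, the total cost is at most $C_dT^3(nT^d)^\alpha$.

Lemma 1 completes the proof. □

For the lower bounds, recall that two laws at total variation distance $\eta$ have Hellinger affinity at most $(1-\eta^2)^{1/2}$. So for $k\ge1$, their $k$-fold products are at distance at least
$$\max\{\eta,\ 1-e^{-k\eta^2/2}\}.\tag{8}$$

**Lemma 5** (Hidden Signs)**.** *Let $E_1,\dots,E_M$ be disjoint subsets of $\Omega$. Let $U_\sigma$, for $\sigma\in\{\pm1\}^M$, be potentials with the following properties.*

- *On $E_j$, $U_\sigma$ depends only on $\sigma_j$. Outside these sets it does not depend on $\sigma$.*
- *The answer to any query depends on at most one sign.*
- *The integral $\int_{E_j}e^{-U_\sigma}$ does not depend on $\sigma$, and $n\,\pi_\sigma(E_j)\ge m\ge400$.*
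- *The two conditional laws on $E_j$ are at total variation distance at least $\eta$.*

*Put $g=\max\{\eta,1-e^{-m\eta^2/4}\}$. Then an algorithm as in Theorem 3 has $N\ge gM/40-\sqrt M/2$.*

*Proof.* Draw $\sigma$ uniformly. Given $n$ points, let $\hat\sigma_j\in\{\pm1\}$ be the maximum-likelihood guess of $\sigma_j$ from the points in $E_j$. Put $W=\sum_j\sigma_j\hat\sigma_j$.

First suppose that the points have law $\pi_\sigma^{\otimes n}$. By Chebyshev's inequality, each $E_j$ contains fewer than $m/2$ points with probability at most $4/m\le0.01$. So with probability at least $0.98$, at least half of the sets contain $m/2$ points or more.

The counts are independent of $\sigma$. Given the counts, the variables $\sigma_j\hat\sigma_j$ are independent. The mean of each is the total variation distance between the two product laws of the points in $E_j$. By Eq. 8 and Chebyshev's inequality,
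$$W\ge gM/2-5\sqrt M$$
with probability at least $0.94$. For the algorithm's output, this event therefore has probability at least $0.44$.

Now let every query reveal the sign on which its answer depends. With probability at least $0.95$, at most $20N$ signs are revealed. Given the algorithm's randomness and the revealed signs, the output is fixed, and the other signs are independent and uniform. Their contribution to $W$ has mean zero and variance at most $M$. Hence
$$W\le20N+5\sqrt M$$
with probability at least $0.91$. The two events intersect, which gives the bound. □

*Proof of Theorem 3, 1) Smooth class.* Let $U_0=c_1\|x\|^2$, with $c_1>0$ so small that $U_0$ satisfies the assumptions with half of the permitted constants. Fix a cube inside $\Omega$, and divide it into $M=k^d$ cubes $E_j$ with centers $z_j$ and side $h\asymp1/k$. Let $\chi\ne0$ be a smooth odd function with compact support in $(-1/2,1/2)^d$. Define
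$$e^{-U_\sigma(x)}=e^{-U_0(x)}+c_2h^s\sum_j\sigma_j\,\chi\big((x-z_j)/h\big).\tag{9}$$

The $C^s$ norm of $U_\sigma-U_0$ is $O(c_2)$, uniformly in $k$ and $\sigma$. So for small $c_2$, every $U_\sigma$ is convex and lies in the class. Since $\int\chi=0$, the masses of the cubes do not depend on $\sigma$. The parameters of Lemma 5 are $m\asymp n/M$ and $\eta\asymp M^{-s/d}$.

If $d\le2s$, take $M\asymp n^{d/(d+2s)}$. Then $m\to\infty$ and $m\eta^2\asymp1$, so $g\ge c$. Lemma 5 gives $N\ge cM$.

If $d>2s$, take $M\asymp n$, with the ratio $M/n$ small enough that $m\ge400$. Then $gM\ge c\,n^{1-s/d}$, which dominates $\sqrt M$. □

*Proof of Theorem 3, 2) Convex class.* For $d=1$, use part 1 with $s=2$ and $L=1/2$.

For $d\ge2$ and small $t$, the unit ball contains $2M$ disjoint closed caps $\{\langle v_{j,\pm},x\rangle\ge1-t\}$, where the $v_{j,\pm}$ are unit vectors and $M\asymp t^{-(d-1)/2}$. Each cap has volume $\asymp t^{(d+1)/2}$. Let $E_j$ be the union of the $j$-th pair of caps, and put
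$$U_\sigma(x)=t^{-2}\sum_j\big(\langle v_{j,\sigma_j},x\rangle-1+t\big)_+^2 .$$
This function is convex and takes values in $[0,1]$ on the ball. By symmetry, the mass of $E_j$ does not depend on $\sigma$.

On a constant fraction of each selected cap, $U_\sigma\ge1/4$, so $\eta\ge c$. Taking $t=C_dn^{-2/(d+1)}$ makes $m\ge400$. Lemma 5 then gives $N\ge cM\asymp n^{(d-1)/(d+1)}$. □

*Proof of Proposition 1.* Let $N\ge1$ bound the cost. Use the family in Eq. 9 with $s=2$, with $400N\le M\le C_dN$, and with $\sigma$ uniform. Include in the training record its randomness and the signs it reveals.

Given the record, let $q$ be the probability that a run makes a query. Let $\nu$ be the sub-probability law of the output on runs that make none. Both are determined by the record, and $\|\nu-\hat\pi\|_1\le q$.

Consider an unrevealed sign $\sigma_j$. By the triangle inequality, at least one of its two values makes $|\nu-\pi_\sigma|(E_j)\ge cM^{-1-2/d}$. The unrevealed signs are independent and uniform. By Markov's inequality, at least $M/2$ signs are unrevealed, except with probability $0.05$. By Chebyshev's inequality, at least a quarter of them then take such a value, except with probability $0.02$. In that case,
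$$\|\nu-\pi_\sigma\|_1\ge cN^{-2/d}.$$

By Markov's inequality again, $q\le20N/n$ except with probability $0.05$, and $TV(\hat\pi^{\otimes n},\pi_\sigma^{\otimes n})\le3/4$ except with probability $2/3$. By Eq. 8, the latter implies $TV(\hat\pi,\pi_\sigma)\le2/\sqrt n$.

The exceptional probabilities sum to less than one, so
$$cN^{-2/d}\le20N/n+4/\sqrt n .$$
Hence $N\ge c\,n^{d/(d+2)}$ or $N\ge c\,n^{d/4}$. □
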